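# Consensus or Truth on Almost Every Issue: Bayesian Learning with Hidden Types and Staggered Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

When people know which group they belong to, rational herding can leave two groups on opposite sides of an issue with both in the wrong. We show that hidden membership almost eliminates this outcome. Agents belong to finitely many types, do not observe their own type, face many binary issues, and see all earlier choices. Choices are *staggered*: each set of issues is sometimes taken up first, one issue at a time. In the long run, on all but a bounded number of issues, either nearly everyone acts alike or nearly everyone acts correctly. This holds for every prior and every equilibrium, with arbitrarily weak signals and unknown type shares. The bound does not depend on the number of issues. With $T$ equally common types whose parameters are independent fair coins, the long-run mistake rate over many issues is exponentially small in $T$. With observed types and bounded signals, it can stay above a constant for every $T$.

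> The fatal tendency of mankind to leave off thinking about a thing when it is no longer doubtful, is the cause of half their errors.
>
> Mill, *On Liberty.*

## 1 Introduction

Two groups that disagree may want different things. They may also have talked themselves into different conclusions. The theory of herding allows both explanations. If each group learns from its own members and signals are bounded, then each settles on a convention, and either convention can be wrong.

This reasoning assumes that people know who their own members are. Williams (2017) removes that assumption. In his model of *dual learning*, an agent must work out both what suits her and who resembles her. He identifies two competing effects on learning from actions. Doubt about one's type keeps choices from converging to the optimum, but it can also keep society out of a cascade. That leaves open which effect prevails, and whether the disagreement that survives reflects interests or errors.

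We answer these questions when people face many issues, as they do in the usual applications.

**Restaurants.** A city has a few kinds of diner and many restaurants. Each diner comes across them in her own order and gradually works out whose tastes she shares.

**Politics.** A few systems of values bear on many policies. Citizens take up policies at different times, and their early judgments help them decide which camp to trust.

Our model has finitely many hidden types, binary issues, and a public record of all past choices. Its one requirement on timing is that choices be *staggered*: each set of issues has some chance of being taken up first, one at a time. This chance can be arbitrarily small.

The main result is *consensus or truth*. In the long run, on all but a bounded number of issues, either nearly everyone takes the same action or nearly everyone takes the action that is right for her. The prior is unrestricted, signals may be arbitrarily weak, and no genericity assumption is made.

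An agreement theorem follows. When issues are numerous, it is rare for two late agents to disagree on an issue while either of them is wrong. In particular, people who share an interest on an issue come to agree on it, even if they belong to different camps.

We then compare the two welfare effects. Suppose there are $T$ equally common types whose parameters are independent fair coins, and that signals are correct three times in four. As issues become numerous, the long-run mistake rate is at most $\tfrac12e^{-T/8}$. If types are instead observed, it can remain above a constant that does not depend on $T$.

Section 2 discusses earlier work. Section 3 presents an example and the model, and Section 4 gives the main results. Section 5 examines the assumptions and the size of the population needed. Section 6 concludes.

## 2 Related Literature

Aumann (1976) shows that agents with a common prior cannot hold commonly known, different beliefs about one event. Under dual learning, agents estimate different parameters, so his theorem does not require their opinions to coincide. Proposition 4 supplies a restriction that does apply.

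Learning from actions was introduced by Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992). Smith and Sørensen (2000) show that bounded signals permit wrong herds. They also show that privately known preference types permit *confounded learning*, in which agents keep responding to their signals while their actions convey nothing. Kartik, Lee, Liu and Rappoport (2024) and Chen (2026) give conditions for learning and herding with many states. In their main models preferences are common, so copying a predecessor secures her payoff. That is false here.

The closest ideas are those of Goeree, Palfrey and Rogers (2006) and Wiseman (2008). They obtain learning about a common state from a continuum of preference types, which keeps some agents near indifference. Wiseman expressly links learning to disagreement. Our population may consist of just two types with opposite, strict preferences, and each type has its own unknown parameters. Other routes to learning from bounded signals use rich action sets (Lee, 1993) or special observation networks (Acemoglu, Dahleh, Lobel and Ozdaglar, 2011; with several issues, Bahar, Arieli, Smorodinsky and Tennenholtz, 2020).

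Williams (2017, Proposition 7) takes the assignment probabilities as known. He obtains complete learning of the population distribution generically under unbounded beliefs, and with positive probability in an example with bounded beliefs. His Section 5.2 observes that agreement on other issues is evidence of a shared type. We combine these two settings and add staggered timing.

Confounding is the main obstacle. It is usually removed by genericity or perturbation (Smith and Sørensen, 2000; Wang, 2021). Yet with a continuum of states, learning from endogenous data can fail almost surely (Kaji, Kandori and Yamamoto, 2026). We allow confounding and bound the number of issues that it can materially affect.

Correlations across items are a classical means of identifying latent classes (Kruskal, 1977; Allman, Matias and Rhodes, 2009). Our argument builds on that idea. The difficulty is that the data are equilibrium choices, which conceal signals and depend on the very beliefs being tested.

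## 3 Dual Learning Across Issues

### 3.1 Two Camps of Diners

Suppose diners are divided equally between camps $A$ and $B$. Each restaurant suits camp $A$ with probability $0.9$ and camp $B$ with probability $0.1$, all independently. A diner has a signal about whether each restaurant suits her, correct with probability $0.75$.

If diners know their camps, no signal can overturn the prior. Camp $A$ accepts every restaurant and camp $B$ rejects every one. Each is wrong a tenth of the time forever. For one restaurant in a hundred the reputation is *reversed*, and both camps are wrong.

Now hide the camps, and let diners consider the restaurants in random order. At the initial belief, a diner follows her signal at her first restaurant. This alone cannot expose a reversed reputation, since half of such diners accept whichever camp the restaurant suits.

After one favorable signal, however, she assigns probability $0.7$ to camp $A$ and $0.66$ to liking the next restaurant. She therefore follows her second signal as well, and likewise after an unfavorable one. Her two choices coincide with probability $5/8$ if both reputations are deserved, and with probability $3/8$ if one is deserved and the other reversed. Pairs of choices reveal what single choices hide.

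This calculation relies on a convenient belief. In general, newcomers may begin in a cascade, their early signals may be concealed, and history may have correlated the unknowns in arbitrary ways. The theorem has to cover all of these cases.

### 3.2 The Model

There are $L$ issues and $T$ types. The *state* $\omega=(\gamma,\theta^1,\dots,\theta^T)$ consists of a probability vector $\gamma$ of type shares and a parameter vector $\theta^t\in\{-1,+1\}^L$ for each type. It is drawn from an arbitrary common prior.

Agents $n=1,2,\dots$ arrive in sequence. Given $\omega$, their types $\tau_n$ are independent draws from $\gamma$. Agent $n$'s parameter vector is $\theta_n^*=\theta^{\tau_n}$. Nobody observes $\tau_n$, including the agent herself. She carries a public *label* $y_n$ from a finite set, drawn independently given her type with probabilities $g_{\tau_n}(y)$. We assume that every $g_t(y)$ is positive. Labels may thus be uninformative or highly accurate, but not conclusive.

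On issue $\ell$ she receives a private signal with law $F_+$ or $F_-$, according to the sign of $\theta^*_{n\ell}$. Signals are independent given the state, types and labels. The two laws are distinct and mutually absolutely continuous. We call $(T,g,F_+,F_-)$ the *primitives*.

Let $f_\pm$ be the densities with respect to $F=(F_++F_-)/2$, and let $x=\log(f_+/f_-)$. Put

$$b_+=\operatorname{ess\,sup}x,\qquad b_-=-\operatorname{ess\,inf}x,\qquad \beta=\tanh\big(\tfrac12\min\{b_+,b_-\}\big).$$

Signals are *bounded* if $b_+$ and $b_-$ are both finite, and *unbounded* if both are infinite. A symmetric binary signal is correct with probability $(1+\beta)/2$.

Each agent has a *schedule*, an ordered partition of the issues into batches. Schedules are i.i.d. and independent of everything else. On reaching a batch, she sees its signals and chooses $a_{n\ell}\in\{-1,+1\}$ on each of its issues. Her payoff is the number of issues with $a_{n\ell}=\theta^*_{n\ell}$. Payoffs are not observed along the way.

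Her *record* $R_n$ consists of her label, schedule and actions. She observes the history $H_n=(R_1,\dots,R_{n-1})$. In an *equilibrium*, each action maximizes the probability of being correct given what she has seen. Ties may be broken in any way.

**Definition 1.** Choices are *staggered* if, for every nonempty set $S$ of issues, with positive probability the schedule begins with the issues of $S$, one at a time and in increasing order.

A uniformly random order is staggered. So is a society in which one agent in a million uses a random order and everyone else decides all issues at once.

**Definition 2.** The *error* and the *dissent* on issue $\ell$ at date $n$ are

$$e_{n\ell}=\Pr(a_{n\ell}\ne\theta^*_{n\ell}\mid H_n),\qquad d_{n\ell}=\min_{a=\pm1}\Pr(a_{n\ell}\ne a\mid H_n).$$

The issue is *$\varepsilon$-unsettled* if both exceed $\varepsilon$. The *mistake rate* is $\bar e_n=L^{-1}\sum_\ell E[e_{n\ell}]$.

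## 4 Long-Run Disagreement

### 4.1 Consensus or Truth

In Section 3.1, with camps observed, every issue has dissent $1/2$ and error $1/10$ forever. With hidden types this can be true of only boundedly many issues.

**Theorem 3 (Consensus or Truth).** *Fix the primitives and $\varepsilon>0$. There is an integer $M$ with the following property. For every $L$, every prior, every staggered distribution of schedules and every equilibrium, almost surely fewer than $M$ issues are $\varepsilon$-unsettled at each sufficiently late date.*

All proofs are in the appendix. The argument starts from the fact that late records carry almost no information about the state. If many issues were unsettled, Ramsey's theorem would supply a long list of them that the public belief treats almost symmetrically. On this list, an agent behaves as though she were learning the bias of a coin.

If every possible bias favored the same action, dissent would be rare. So some run of signals brings her to a point where her next signal matters. We find two positions on the list at which favorable parameters are strict complements in producing two favorable choices, and they are complements *for every type*. The types' contributions therefore cannot cancel. The frequency of this pair of choices can be uninformative only if each type has the same parameter all along the list. But then a few signals reveal the right action on the whole list, and errors would be rare.

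The bound must depend on $T$. If all $2^L$ parameter vectors are known to be equally common and labels are uninformative, each agent relies only on her own signals. Every issue then stays unsettled.

### 4.2 An Agreement Theorem

Say that two agents have a *mistaken disagreement* on an issue if they take different actions and at least one of them is wrong.

**Proposition 4 (Disagreement Reflects Interests).** *Fix the primitives and $\varepsilon>0$. There is $L_0$ such that, for all $L\ge L_0$, all priors, all staggered schedules and all equilibria,*

$$\limsup_{n,n'\to\infty}\ \frac1L\sum_{\ell}\Pr(n\text{ and }n'\text{ have a mistaken disagreement on }\ell)\le\varepsilon .$$

Any disagreement between two agents with the same parameter on an issue is mistaken. The proposition therefore also limits spurious polarization. Camps rarely remain divided on issues where their interests coincide.

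### 4.3 The Competing Welfare Effects

Theorem 3 confines almost all mistakes to issues of consensus. A consensus requires a public belief strong enough to override private signals, and a diverse population seldom produces one. Call the prior *independent* if the shares equal $1/T$ and the $TL$ parameters are independent fair coins.

**Proposition 5 (Diversity Overcomes Herding).** *Fix the primitives, $\varepsilon>0$ and $h\in(0,\beta)$. There is $L_0$ such that the following hold for all $L\ge L_0$, all staggered schedules and all equilibria.*

*(a) If signals are unbounded, then $\limsup_n\bar e_n\le\varepsilon$ for every prior.*

*(b) If $|\sum_t\gamma_t\theta^t_\ell|\le h$ almost surely for every $\ell$, then $\limsup_n\bar e_n\le\varepsilon$.*

*(c) Under the independent prior, $\limsup_n\bar e_n\le(1-\beta)e^{-\beta^2T/2}+\varepsilon$.*

Part (b) applies with as few as two types. With signals of accuracy $0.75$, it suffices that each side of each issue be right for at least 26 percent of the population. These conclusions are consistent with the failure of optimal action convergence in Williams (2017). For fixed $L$ some error remains, but the part due to doubt about one's type vanishes as $L$ grows.

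## 5 Extensions

### 5.1 Observed Types

Suppose now that labels reveal types exactly. Under the independent prior each agent then attends only to her own kind, and society is sorted into echo chambers.

**Proposition 6 (Echo Chambers Herd).** *Suppose that types are observed, signals are bounded, the prior is independent, and indifferent agents choose $+1$. There is $c>0$, depending only on the signal laws, such that every agent errs on every issue with probability at least $c$. If $T\ge2$, then on every issue any two agents disagree and are both wrong with probability at least $c$.*

Compare this with Proposition 5(c). With enough types, and then enough issues, revealing types makes late agents strictly worse off. The contrast holds however accurate the inconclusive labels are, although the number of issues required depends on their accuracy. The case $T=1$ lies within our model and shows that a consensus can indeed be wrong.

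### 5.2 Simultaneous Choices

In the observational model of Williams (2017), each agent sees all her private information before acting. Theorem 3 allows almost all agents to do so. It fails if all of them do.

**Proposition 7 (Some Staggering Is Needed).** *Let $T=2$, let labels be uninformative and signals symmetric and binary, and let every agent decide all issues at once. There is $c>0$ such that, for every sufficiently large odd $L$, some prior gives $d_{n\ell}=1/2$ and $e_{n\ell}\ge c$ for all $n$ and $\ell$.*

### 5.3 Finite Populations

Although there are $L!$ possible orders, society need not see them all. A population proportional to the number of issues is enough.

**Proposition 8 (Linear Population Size).** *Fix the primitives and $\varepsilon>0$, and let issues be taken one at a time in uniformly random order. There is $C$ such that, for all $L\ge C$, all $n\ge CL$, all priors and all equilibria, the expected fraction of $\varepsilon$-unsettled issues, averaged over dates $1,\dots,n$, is at most $\varepsilon$.*

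The constants in Theorem 3 and its consequences come from a compactness argument. In the leading case a direct argument gives polynomial bounds.

**Proposition 9 (Explicit Rates).** *Let the prior be independent, labels uninformative, and signals symmetric and binary. Let $L\ge3$ issues be taken one at a time in uniformly random order. There are $C,c>0$, depending only on $\beta$, such that in every equilibrium*

$$\frac1n\sum_{k=1}^n\bar e_k\le C\left(\frac{T}{\sqrt L}+\frac{LT^2}{n}+e^{-cT}\right).$$

For example, if $T$ is a sufficiently large multiple of $\log L$ and $n\ge L^{3/2}\log L$, the average mistake rate is $O(\log L/\sqrt L)$.

## 6 Conclusion

Hidden heterogeneity lets rational people disagree forever. When types are few relative to issues and choices are staggered, it also ensures that they seldom disagree by mistake. Agents who have yet to find their camp keep testing the positions of every camp. A unanimous position can escape this test.

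Several questions remain. We have no explicit bound on $M$ for general priors. The proof uses binary issues, a complete public record, and the absence of private information about one's type beyond the issue signals. We do not know how far these conditions can be relaxed.

## A Mathematical Appendix

Write $I(\cdot\,;\cdot)$ for mutual information, with natural logarithms. We use four standard results.

- *Ramsey's theorem.* Fix $N$ and a finite number of colors. If $M$ is large enough and the subsets of an $M$-element set are colored, then there is an $N$-element subset within which subsets of equal size have equal color.
- *Ryll-Nardzewski's theorem* (Kallenberg, 2005, Theorem 1.1). Suppose all increasing subsequences of an infinite random sequence in a Borel space have the same law. Then the sequence is i.i.d. conditional on its limiting empirical distribution.
- *Pinsker's inequality*, in the form $I(\omega;\mathbf 1_B)\ge2\operatorname{Var}\Pr(B\mid\omega)$ for any event $B$.
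- *The Donsker–Varadhan inequality.* For bounded $\phi$, $E\phi(X,Y)\le I(X;Y)+\log Ee^{\phi(X',Y)}$, where $X'$ has the law of $X$ and is independent of $Y$.

Combining the first two is a standard way to extract an exchangeable sequence. Our use of the last follows Russo and Zou (2016).

Let $\rho=\int\sqrt{f_+f_-}\,dF<1$. Given $k$ signals about the same parameter value, the sign of their total log-likelihood ratio is wrong with probability at most $\rho^k$, by Markov's inequality. With one signal and any prior $p$, the Bayes error is $\int\min\{pf_+,(1-p)f_-\}\,dF\le\rho/2$.

A *situation* is the problem of a single agent. It consists of a number of issues, a belief over states, a staggered distribution of schedules and an optimal strategy. Every history that has positive probability in equilibrium defines a situation. Within a situation we drop the subscript $n$.

Let $B_S$ be the event in Definition 1, and put

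$$\mathcal I=I(\omega;R),\qquad \mathcal I(S)=I\big(\omega;\,(y,(a_\ell)_{\ell\in S})\mid B_S\big).$$

The events $B_S$ with $|S|=r$ are disjoint, are determined by the record, and depend only on the schedule, which is independent of $\omega$. The chain rule therefore gives

$$\mathcal I\ge\sum_{|S|=r}\Pr(B_S)\,\mathcal I(S).\tag{1}$$

**Lemma 10.** *Fix the primitives and $\varepsilon>0$. There are integers $r\le M$ and a number $\delta>0$ such that, in every situation with $\mathcal I\le1$, every set of $M$ $\varepsilon$-unsettled issues has a subset $S$ with $|S|=r$ and $\mathcal I(S)>\delta$.*

**Proof.** Suppose not.

*Step 1: An exchangeable limit.* Let $c_\ell=(\theta^1_\ell,\dots,\theta^T_\ell)$. For each $k$, the possible laws of $(\gamma,c_{\ell_1},\dots,c_{\ell_k})$ lie in a compact space under the Prokhorov metric. Fix $N$. For each $k\le N$, partition that space into finitely many cells of diameter at most $1/N$. Color each set $\ell_1<\dots<\ell_k$ by the cell that contains its law.

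Take $r=N$ and $\delta=1/N$, and take $M$ from Ramsey's theorem. Since the lemma fails for these values, there is a situation with $N$ issues, which we rename $1,\dots,N$ in increasing order, such that:

1. all $N$ issues are $\varepsilon$-unsettled;
2. $\mathcal I\le1$ and $\mathcal I(S_N)\le1/N$, where $S_N=\{1,\dots,N\}$;
3. for each $k\le N$, the laws of $(\gamma,c_{\ell_1},\dots,c_{\ell_k})$ with $\ell_1<\dots<\ell_k\le N$ are within $1/N$ of one another.

Pass to a subsequence of $N$ along which the law of $(\gamma,\tau,y,(c_\ell,a_\ell)_{\ell\le k})$ converges for every $k$. The limits define an infinite sequence. In the limit, $(\tau,y)$ still has conditional probabilities $\gamma_tg_t(y)$ given $\gamma$ and all the $c_\ell$.

By property 3, Ryll-Nardzewski's theorem applies to the sequence of pairs $(\gamma,c_\ell)$. Hence the $c_\ell$ are i.i.d. given $\gamma$ and their limiting empirical distribution $\nu$. Let $m_t$ be the mean of coordinate $t$ under $\nu$, and let $m=m_\tau$. Given $(\gamma,\nu,\tau,y)$, the agent's parameters $\theta^*_\ell$ are i.i.d. with mean $m$. Let $\underline m$ and $\overline m$ be the least and greatest points in the support of $m$.

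*Step 2: Dissent implies $\underline m\le0\le\overline m$.* In each situation,

$$I\big((\theta^*_\ell)_{\ell\le k};(a_\ell)_{\ell\le k}\big)\le I(\omega,\tau;R)\le1+\log T.$$

Optimality gives $E[\theta^*_\ell\mathbf 1\{a_\ell=1\}]\ge0$, and property 1 gives $\Pr(a_\ell=1)\ge\varepsilon$. These three inequalities concern finitely valued variables, so they hold in the limit.

Suppose that $\overline m=-\zeta<0$, and set

$$\phi=\sum_{\ell\le k}\mathbf 1\{a_\ell=1\}\big(\zeta\theta^*_\ell+\zeta^2/2\big).$$

Hoeffding's lemma gives $E[e^{\zeta\theta^*_\ell}\mid m]\le e^{\zeta m+\zeta^2/2}\le e^{-\zeta^2/2}$. So $Ee^\phi\le1$ when the parameters are replaced by a copy independent of the actions. The Donsker–Varadhan inequality now yields $k\varepsilon\zeta^2/2\le1+\log T$ for every $k$, which is impossible. The case $\underline m>0$ is symmetric.

*Step 3: Two responsive positions.* Fix a label $y$. Since all $g_t(y)$ are positive, conditioning on $y$ leaves the support of $m$ unchanged. Interchanging the names $+$ and $-$ if necessary, assume that $E[m\mid y]\le0$.

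In the limit, let $\lambda_k(s_1,\dots,s_{k-1})$ be the log odds of $\theta^*_k=1$ given $y$ and signals on the first $k-1$ issues. It is finite by Step 2. Write $x_k=x(s_k)$. Null sets of finite signal sequences do not depend on the parameters, so we need not specify a measure when referring to them. We use two facts.

(i) *$\lambda_{k+1}$ lies between $\lambda_k$ and $\lambda_k+x_k$.* Put $p=(1+m)/2$. Let $A_2,A_1,A_0$ be the expectations of $p^2$, $p(1-p)$ and $(1-p)^2$ given $y,s_1,\dots,s_{k-1}$. Then

$$\lambda_{k+1}=\log\frac{A_2e^{x_k}+A_1}{A_1e^{x_k}+A_0}.$$

This equals $\lambda_k$ at $x_k=0$. Its derivative in $x_k$ lies in $[0,1]$, because $A_1^2\le A_0A_2$.

(ii) *Choose $\eta>0$ such that $\{x\ge\eta\}$ and $\{x\le-\eta\}$ have positive probability, and let $\zeta>0$. After any given signals, every sufficiently long run with $x\ge\eta$ leads to $\lambda>-\zeta$. Every sufficiently long run with $x\le-\eta$ leads to $\lambda<\zeta$.* Indeed, a signal multiplies the posterior weight of $p$ by $1+p(e^x-1)$. For $p'>p''$, the ratio of these factors is strictly increasing in $x$ and equals one at $x=0$. The two kinds of run therefore concentrate the posterior of $m$ near $\overline m\ge0$ and near $\underline m\le0$, uniformly over such runs.

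Let $i$ be the first index with $\operatorname{ess\,sup}\lambda_i>-b_+$. It exists by (ii). We claim that

$$\lambda_i\le0\quad\text{almost surely.}\tag{2}$$

If $i=1$, this is our normalization. Otherwise $\lambda_{i-1}\le-b_+$ almost surely, and (2) follows from (i).

By the choice of $i$, the event $\{\lambda_i+x_i>0\}$ has positive probability. On it $x_i>0$, so $\lambda_{i+1}\ge\lambda_i>-b_+$. By (ii), a further run of signals with $x\le-\eta$ brings $\lambda$ below $b_-$. Consider the first $k>i$ with $\lambda_k<b_-$. Either $k=i+1$, or (i) gives $\lambda_k\ge\lambda_{k-1}-b_-\ge0$. In both cases $\lambda_k>-b_+$. By countable additivity, there is a fixed $j>i$ such that

$$D=\{\lambda_i+x_i>0,\ \ -b_+<\lambda_j<b_-\}\tag{3}$$

has positive probability.

*Step 4: Strict complementarity.* In situation $N\ge j$, condition on $B_{S_N}$, on the label $y$, and on the first $j$ signals. Let $\alpha^N$ be the probability that $a_i=1$, and let $\kappa^N$ be the probability that $a_i=a_j=1$. Along a further subsequence, these functions converge weakly in $L^2(F^{\otimes j})$ to limits $\alpha$ and $\kappa$. We have $0\le\kappa\le\alpha\le1$, and $\alpha$ depends only on the first $i$ signals.

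The log odds in situation $N$ converge pointwise to the $\lambda_k$. Optimality and dominated convergence therefore give, almost everywhere,

$$\alpha=\begin{cases}1&\text{if }\lambda_i+x_i>0,\\0&\text{if }\lambda_i+x_i<0,\end{cases}\qquad\quad
\kappa=\begin{cases}\alpha&\text{if }\lambda_j+x_j>0,\\0&\text{if }\lambda_j+x_j<0.\end{cases}\tag{4}$$

For $v\in[-1,1]$ let $F_v=\frac{1+v}2F_++\frac{1-v}2F_-$, which is equivalent to $F$. Define

$$K(v_1,\dots,v_j)=\int\kappa\,dF_{v_1}\cdots dF_{v_j},\qquad w(v)=\partial_i\partial_jK(v,\dots,v).$$

The function $K$ is affine in each argument. We claim that

$$w(v)>0\quad\text{for every }v\in[-1,1].\tag{5}$$

To see this, first integrate out the last signal:

$$\Gamma(s_1,\dots,s_{j-1})=\int\kappa\cdot(f_+-f_-)(s_j)\,F(ds_j).$$

If $\lambda_j\le0$, then $\kappa$ vanishes where $x_j<0$, so

$$\Gamma\ge\alpha\int_{\{x>-\lambda_j\}}(f_+-f_-)\,dF\ge0.$$

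If $\lambda_j>0$, then $\alpha-\kappa$ vanishes where $x_j\ge0$. Since $f_+-f_-$ integrates to zero,

$$\Gamma=\int(\alpha-\kappa)(f_--f_+)\,dF\ge\alpha\int_{\{x<-\lambda_j\}}(f_--f_+)\,dF\ge0.$$

In either case the lower bound is strictly positive on $D$. By (2) and (4), $\alpha=0$ where $x_i<0$, and so $\Gamma=0$ there. The integrand in

$$w(v)=\frac14\int\Gamma\cdot(f_+-f_-)(s_i)\,F(ds_i)\prod_{k<j,\ k\ne i}F_v(ds_k)$$

is thus nonnegative almost everywhere and positive on $D$. This proves (5).

*Step 5: The types cannot cancel.* Define $K^N$ from $\kappa^N$ as $K$ was defined from $\kappa$. In situation $N$, given $\omega$ and $B_{S_N}$, the probability of label $y$ together with $a_i=a_j=1$ is $\sum_t\gamma_tg_t(y)K^N(\theta^t_1,\dots,\theta^t_j)$. By Pinsker's inequality and property 2, its variance is at most $1/(2N)$. The densities $f_\pm$ are bounded, so $K^N\to K$ on $\{-1,1\}^j$. Hence in the limit

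$$Z=\sum_t\gamma_tg_t(y)K(\theta^t_1,\dots,\theta^t_j)$$

is almost surely constant.

Put $\xi^t_\ell=\theta^t_\ell-m_t$, and define

$$V_{tu}=E[\xi^t_\ell\xi^u_\ell\mid\gamma,\nu],\qquad W_t=\gamma_tg_t(y)w(m_t),\qquad U=\sum_uW_u\,\xi^u_i\xi^u_j.$$

Given $(\gamma,\nu)$, the vectors $\xi_\ell$ are independent and have mean zero. Thus $EU=0$, and since $Z$ is constant, $E[ZU]=0$.

Now expand $K(\theta^t_1,\dots,\theta^t_j)$ around $(m_t,\dots,m_t)$ and multiply by $\xi^u_i\xi^u_j$. Every term has conditional mean zero except the one arising from $w(m_t)\xi^t_i\xi^t_j$. Therefore

$$0=E[ZU]=E\sum_{t,u}W_tW_uV_{tu}^2\ \ge\ E\sum_tW_t^2(1-m_t^2)^2.\tag{6}$$

The inequality uses $W_t\ge0$ and $V_{tt}=1-m_t^2$. By (5), $W_t>0$ whenever $\gamma_t>0$. It follows that $|m|=1$ almost surely, so in the limit $\theta^*_1=\theta^*_2=\cdots$.

*Step 6: Errors are rare.* Fix $k$. On each of the issues $1,\dots,k$, the agent could follow the sign of the total log-likelihood ratio of the signals she has so far seen on those $k$ issues. Under any schedule, she has at least $\ell$ such signals at the $\ell$-th of these decisions. An optimal strategy does at least as well. So in situation $N$,

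$$k\varepsilon\le\sum_{\ell\le k}e_\ell\le\frac{\rho}{1-\rho}+k\Pr(\theta^*_1,\dots,\theta^*_k\text{ are not all equal}).$$

By Step 5 the last probability tends to zero as $N\to\infty$. Taking $k$ large gives a contradiction. ■

**Proof of Theorem 3.** Let $\mathcal I_n$ be the value of $\mathcal I$ at history $H_n$. We first show that $\mathcal I_n\to0$ almost surely.

Let $\pi(\omega)$ be the law of an agent's label and parameter vector given $\omega$. It is a finite vector, and $q_n=E[\pi\mid H_n]$ is a bounded martingale. For any possible record $R$, we have $\Pr(R_n=R\mid\omega,H_n)=\langle\psi,\pi\rangle$, where $\psi$ is determined by $H_n$ and $R$ and has entries in $[0,1]$. Using a subscript $n$ for conditioning on $H_n$,

$$\operatorname{Var}_n\langle\psi,\pi\rangle=\operatorname{Cov}_n\big(\langle\psi,\pi\rangle,\mathbf 1\{R_n=R\}\big)=E_n\big[\langle\psi,q_{n+1}-q_n\rangle\mathbf 1\{R_n=R\}\big].$$

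This is at most $E_n\|q_{n+1}-q_n\|_1$, which tends to zero almost surely because $\sum_nE\|q_{n+1}-q_n\|_2^2<\infty$. There are finitely many records, and entropy is uniformly continuous on a finite simplex. Hence $\mathcal I_n\to0$.

Take $r,M,\delta$ from Lemma 10. If $L<M$ there is nothing to prove. Otherwise, by (1) and staggering, at all late dates $\mathcal I_n\le1$ and every set $S$ of size $r$ has $\mathcal I(S)\le\delta$. The lemma then excludes $M$ unsettled issues. ■

## B Mathematical Appendix

Let $z_{n\ell}=E[\sum_t\gamma_t\theta^t_\ell\mid H_n]=E[\theta^*_{n\ell}\mid H_n]$. This bounded martingale converges almost surely. So does $e_{n\ell}$. It is the infimum over decision rules of linear functions of $q_n$ with coefficients in $[0,1]$, and is therefore a continuous function of $q_n$.

**Proof of Proposition 4.** Take $0<\varepsilon'<(1-\rho)/2$ and the corresponding $M$ from Theorem 3. Suppose that $d_{n\ell}\le\varepsilon'$, and let $\hat a$ be the more likely action given $H_n$. Since $e_{n\ell}\le\rho/2$, we have $\Pr(\theta^*_{n\ell}\ne\hat a\mid H_n)\le\rho/2+\varepsilon'$. Thus $\hat az_{n\ell}\ge1-\rho-2\varepsilon'>0$. Because $z_{n\ell}$ converges, $\hat a$ is the same at all late dates with $d_{n\ell}\le\varepsilon'$.

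Almost surely, for all late $n$ and $n'$, we have $|e_{n\ell}-e_{n'\ell}|\le\varepsilon'$ for every $\ell$, and at most $2M$ issues are $\varepsilon'$-unsettled at either date. On every other issue, either both errors are at most $2\varepsilon'$, or both dissents are at most $\varepsilon'$ with the same $\hat a$.

On such an issue, a mistaken disagreement requires one of the two agents either to err at a history where her error is at most $2\varepsilon'$, or to depart from $\hat a$ at a history where her dissent is at most $\varepsilon'$. These events have total probability at most $6\varepsilon'$. The limit superior in the proposition is therefore at most $6\varepsilon'+2M/L$. Choose $\varepsilon'$ small and then $L_0$ large. ■

**Proof of Proposition 5.** The value of one signal at prior mean $z$ is

$$v(z)=\frac{1-|z|}2-\int\min\Big\{\frac{1+z}2f_+,\frac{1-z}2f_-\Big\}\,dF\ \ge0.$$

This function is continuous. It is positive for $|z|<\beta$, since each action is then strictly optimal on a set of signals of positive probability.

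An agent could use only her signal on issue $\ell$, so $e_{n\ell}\le(1-|z_{n\ell}|)/2-v(z_{n\ell})$. A constant action errs with probability at least $(1-|z_{n\ell}|)/2$, so $e_{n\ell}+d_{n\ell}\ge(1-|z_{n\ell}|)/2$. Hence $d_{n\ell}\ge v(z_{n\ell})$.

Fix $u\in(0,\beta)$ and $0<\varepsilon'<\min_{|z|\le u}v(z)$. By Theorem 3, at late dates fewer than $M$ of the issues with $|z_{n\ell}|\le u$ have error above $\varepsilon'$. Therefore

$$\limsup_n\bar e_n\le\varepsilon'+\frac ML+\frac{1-u}2\,\sup_{n,\ell}\Pr(|z_{n\ell}|>u).\tag{7}$$

For (a), $\beta=1$, so we may take $u$ close to one. For (b), take $u=h$, and the last term vanishes. For (c), Jensen's inequality and Hoeffding's lemma give $Ee^{\zeta z_{n\ell}}\le e^{\zeta^2/(2T)}$ for every real $\zeta$. The last term is then at most $(1-u)e^{-u^2T/2}$, and we take $u$ close to $\beta$. In each case, choose $\varepsilon'$ small and then $L_0$ large. ■

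## C Mathematical Appendix

**Proof of Proposition 6.** Condition on the sequence of types. The $TL$ pairs of a type and an issue then generate independent copies of the standard binary model. Let $b=\max\{b_+,b_-\}$. In each copy the public log odds start at zero, move by at most $b$ per action, and do not move once they exceed $b$ in absolute value. So they never exceed $2b$ in absolute value. Given the action, the probability that it is wrong is therefore at least $1/(1+e^{2b})$.

The parameter is a fair coin and the error is at most $\rho/2$, so each action has probability at least $(1-\rho)/2$. Each of the two kinds of mistake thus has probability at least $c_1=(1-\rho)/(2+2e^{2b})$. If $T\ge2$, two agents have different types with probability at least $1/2$. They then make opposite mistakes with probability at least $2c_1^2$. Take $c=c_1^2$. ■

**Proof of Proposition 7.** Let $Q=(1+\beta)/(1-\beta)$, fix a small $\eta>0$, and let $k=\lfloor\eta L\rfloor$. Let the shares be equal, let $\theta^1$ be uniform over vectors with exactly $k$ negative entries, and let $\theta^2=-\theta^1$.

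Condition on type 1 and a signal vector $s$. Exchanging a negative entry at $\ell$ with a positive entry elsewhere changes the likelihood by a factor of at most $Q^2$. A vector that is negative at $\ell$ has $L-k$ such exchanges, and a vector that is positive at $\ell$ arises from $k$ of them. Hence

$$\Pr(\theta^*_\ell=-1\mid s,\tau=1)\le Q^2\frac{k}{L-k}\le\eta':=\frac{Q^2\eta}{1-\eta}.$$

The likelihood $P_1(s)$ under type 1 depends only on the number of positive signals. Changing one signal from negative to positive multiplies it by at least $Q'=Q(1-\eta')$, which exceeds one for small $\eta$. Also $P_2(s)=P_1(-s)$. So if most signals are positive, then for every $\ell$,

$$\Pr(\theta^*_\ell=1\mid s)\ge(1-\eta')\frac{Q'}{1+Q'}>\frac12,$$

provided that $\eta$ is small enough. The case of a negative majority is symmetric.

The agent therefore follows the majority of her signals on every issue. Each of her two possible action vectors has probability $1/2$ in every state, so the public belief never changes. She errs on at least $k$ issues, and by symmetry $e_{n\ell}\ge k/L\ge\eta/2$ for large $L$. ■

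**Proof of Proposition 8.** Take $r,M,\delta$ from Lemma 10 and let $L\ge4M/\varepsilon$. Consider a history at which $\mathcal I\le1$ and at least $\varepsilon L/2$ issues are unsettled. With probability at least $(\varepsilon/4)^M$, the first $M$ issues in the order are all unsettled. Given that set, with probability at least $1/M!$ the order begins with the subset supplied by the lemma, in increasing order. By (1), every history with at least $\varepsilon L/2$ unsettled issues therefore has

$$\mathcal I\ge c:=\min\{1,\ \delta(\varepsilon/4)^M/M!\}.$$

Given the $TL$ parameters and the number of the first $n$ agents who belong to each type, $H_{n+1}$ is independent of $\omega$. Thus

$$\sum_{k\le n}E\,\mathcal I_k=I(\omega;H_{n+1})\le TL\log2+T\log(n+1).\tag{8}$$

The expected fraction of dates with at least $\varepsilon L/2$ unsettled issues is at most the right side of (8) divided by $cn$. This is at most $\varepsilon/2$ when $n\ge CL$ and $C$ is large. The other dates contribute at most $\varepsilon/2$. ■

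**Proof of Proposition 9.** Fix a date $k$. For a nonempty set $S$ of issues, let $z_S=T^{-1}\sum_t\prod_{\ell\in S}\theta^t_\ell$. As in Proposition 5,

$$\Pr\big(|E_kz_S|>\beta/8\big)\le2e^{-\beta^2T/128}.$$

Suppose the agent's first three issues form a set $S$ whose seven nonempty subsets $S'$ all satisfy $|E_kz_{S'}|\le\beta/8$. A signal $s$ has likelihood $(1+\beta s\theta^*_\ell)/2$. By Bayes' rule, just before each of these three signals, her expectation of the current parameter has absolute value at most $(4\beta/8)/(1-3/8)<\beta$. She therefore follows all three signals, and the product of her three actions has mean $\beta^3z_S$ given $\omega$. The chain rule and Pinsker's inequality give, averaging over triples $S$,

$$\operatorname{avg}_SE\operatorname{Var}_kz_S\le2\beta^{-6}E\,\mathcal I_k+14e^{-\beta^2T/128}.\tag{9}$$

Draw $\tilde\omega$ from the public belief, independently of $\omega$ given $H_k$. Its unconditional law is the prior. Let $O_{tu}=\langle\theta^t,\tilde\theta^u\rangle/L$. We have $E\operatorname{Var}_kz_S=1/T-E[z_S\tilde z_S]$. Sampling the three issues with replacement changes the average of $z_S\tilde z_S$ by at most $6/L$ and turns it into $T^{-2}\sum_{t,u}O_{tu}^3$.

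Let $G$ be the matrix with entries $\langle\tilde\theta^u,\tilde\theta^{u'}\rangle/L$, and let $O_t^*=\max\{0,\max_uO_{tu}\}$. The sum $\sum_uO_{tu}^2$ is at most the operator norm of $G$. With $\|\cdot\|_{\mathrm F}$ denoting the Frobenius norm, it follows that

$$\sum_uO_{tu}^3\le O^*_t+\|G-\mathrm{Id}\|_{\mathrm F},\qquad E\|G-\mathrm{Id}\|_{\mathrm F}\le T/\sqrt L.$$

The agent's type $\tau$ is uniform and independent of $(\omega,\tilde\omega)$, so

$$E[1-O^*_\tau]\le T\operatorname{avg}_SE\operatorname{Var}_kz_S+\frac{T}{\sqrt L}+\frac{6T}{L}.\tag{10}$$

Finally, the agent could draw $\tilde\omega$ herself and treat its $T$ vectors as experts that predict her signals. On every signal sequence, randomized exponential weighting makes at most $\sqrt{(L/2)\log T}$ more expected prediction errors than the best expert (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Each prediction precedes its signal, so its expected product with the signal is $\beta$ times its expected product with the parameter. She could use these predictions as her actions, and therefore

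$$\bar e_k\le\tfrac12E\big[1-\max_uO_{\tau u}\big]+\frac1\beta\sqrt{\frac{\log T}{2L}}\le E[1-O^*_\tau]+\frac1\beta\sqrt{\frac{\log T}{2L}}.$$

The shares are known, so $\sum_kE\,\mathcal I_k\le TL\log2$. Combining this with (9) and (10), and averaging over $k\le n$, completes the proof. ■
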